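# A Direct Proof of the Sharp Bounds that Exclude the Surrogate Paradox

Claude

*Autonomous unpublished manuscript*

> **Abstract.** A treatment may improve a surrogate endpoint, and the surrogate may improve the primary outcome, while the treatment harms that outcome on average. Yin, Liu, Geng and Luo determined when the available data rule out this surrogate paradox. Their main theorem gives sharp bounds on the average causal effect, with seven terms on each side, and its proof enumerates the vertices of a dual linear program. In this paper, we prove the theorem directly. The lower bound follows from an inclusion of events and is attained by one explicit population on the unit interval. The upper bound follows by recoding the outcome. The proof uses no linear programming, elimination of variables or external result. We also correct a boundary case of the optimality statement and extend the argument to non-strong surrogates and to the relative risk scale.
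>
> Key Words: Average causal effect; Coupling; Sharp bounds; Surrogate paradox.

## 1 Introduction

Trials often record a surrogate endpoint because the primary outcome takes too long to observe. Chen et al. [2] showed that this can give the wrong sign for the treatment effect, even if the treatment is randomized and acts only through the surrogate.

Yin et al. [9] studied binary variables when three things are known: the joint distribution of surrogate and outcome under control, the distribution of the surrogate under treatment, and the average causal effect (ACE) of the surrogate on the outcome. Their main theorem gives sharp bounds for the ACE of the treatment on the outcome, and their criterion for excluding the paradox is read off from the lower bound. To prove it, they write a linear program with sixteen unknowns and six equations, pass to the dual, and enumerate the vertices of a six-dimensional polyhedron. Sharpness rests on the completeness of this enumeration, which is not displayed. We know of no other proof in the literature.

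The model is the binary instrumental variable model, for which the linear programming method goes back to Balke and Pearl [1]. Finkelstein and Shpitser [3] recovered the Balke–Pearl inequalities from implications between counterfactual events, a method that does not by itself give sharpness. Richardson and Robins [7] characterized the compatible distributions of potential outcomes and obtained sharp bounds by Fourier–Motzkin elimination. To reach the theorem of [9] from their results, one would still have to eliminate the unobserved outcome probabilities of the treated arm.

The inequalities we use are known. The bounds on the means of the potential outcomes are Manski's [5], and the bound on the proportion of subjects helped or harmed appears in Tian and Pearl [8]. We derive them by inclusion of events, as in [3, 7]. Placing events at opposite ends of an interval is the usual way to attain the Fréchet bounds [4]. Assigning a known fraction of subjects to each level in the least favorable way is the idea behind Manski's mixing problem [6]. Our contribution is a single arrangement that minimizes both means, their overlap and the treated response together. It replaces the vertex enumeration by a calculation of two lengths.

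Section 2 recalls the motivating example, and Sections 3 and 4 set up the problem. Section 5 states the bounds and the criterion, and Section 6 gives two extensions. Section 7 returns to the example, and Section 8 is a discussion. Proofs are in the appendix, where Section S1 contains the whole proof of the main theorem.

## 2 Motivating Example

Yin et al. [9] considered normal blood pressure as a surrogate for ten-year survival in patients with diabetes. They reported a lower bound of $-0.331$ for the effect of intensive therapy on survival. Duality guarantees that some population with the same data suffers this loss. Our proof describes such a population, as we show in Section 7.

## 3 Notation and Assumptions

The treatment $T$, surrogate $S$ and outcome $Y$ take values in $\{0,1\}$, and $U$ is an unrestricted unmeasured confounder. Write $S_t$ and $Y_{ts}$ for the potential outcomes, so that $S=S_T$ and $Y=Y_{TS}$. The assumptions are those of [9].

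**Assumption 1.** (Randomization) $T$ is independent of the vector formed by $U$ and all the potential outcomes.

**Assumption 2.** (Strong Surrogate) The causal diagram has only the arrows $T\to S\to Y$ and $S\leftarrow U\to Y$. In particular, $Y_{ts}=Y_s$.

Any four binary functions $S_0,S_1,Y_0,Y_1$ of a variable $U$ independent of $T$ define a model satisfying both assumptions. The data are

$$
\begin{aligned}
p_{ys}&=P(Y=y,S=s\mid T=0)=P(Y_s=y,\ S_0=s),\\
r_s&=P(S=s\mid T=1)=P(S_1=s),\\
\gamma&=\mathrm{ACE}(S\to Y)=P(Y_1=1)-P(Y_0=1).
\end{aligned}
$$

A model is *compatible* if it reproduces these numbers. As in [9], the data come from some model, so a compatible model exists. Put

$$p=p_{10}+p_{11},\qquad c=p_{00}+p_{11}=P(Y_{S_0}=S_0),\qquad \theta=P(Y_{S_1}=1),$$

and $x^+=\max(x,0)$. Then $\mathrm{ACE}(T\to Y)=\theta-p$, where only $\theta$ is unknown.

## 4 Surrogate Paradox

The paradox of [2] occurs when

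$$\mathrm{ACE}(T\to S)=r_1-p_{01}-p_{11}>0,\qquad \gamma>0,\qquad \mathrm{ACE}(T\to Y)<0.$$

The data determine the first two signs. When both are positive, the question is how small $\theta$ can be.

## 5 Excluding the Surrogate Paradox

### 5.1 Deriving the bounds without linear programming

The following is the main theorem of [9]. It places no restriction on the sign of any effect and allows zero probabilities.

**Theorem 1.** Under Assumptions 1 and 2, the values of $\mathrm{ACE}(T\to Y)$ over all compatible models form the interval $[L,H]$, where $L=\max_iL_i$, $H=\min_iH_i$ and

| $i$ | $L_i$ | $H_i$ |
|---|---|---|
| 1 | $-p_{10}-r_0$ | $p_{00}+r_0$ |
| 2 | $-p$ | $1-p$ |
| 3 | $-p_{11}-r_1$ | $p_{01}+r_1$ |
| 4 | $-\gamma-r_1-p_{10}$ | $\gamma+p_{10}+2p_{01}$ |
| 5 | $-\gamma-p_{01}-2p_{10}$ | $\gamma+p_{01}+r_0$ |
| 6 | $\gamma-2p_{11}-p_{00}$ | $-\gamma+2p_{00}+p_{11}$ |
| 7 | $\gamma-r_0-p_{11}$ | $-\gamma+p_{00}+r_1$ |

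The seven lower bounds have a simple structure. Define

$$
\begin{aligned}
a_0&=\max(p_{10},\,p_{11}-\gamma), & k_0&=\min(r_1,\,1-c),\\
a_1&=\max(p_{11},\,p_{10}+\gamma), & k_1&=\min(r_0,\,c).
\end{aligned}
$$

The lower bound says that $\theta$ is at least

$$\ell=\max(0,\ a_0-k_0,\ a_1-k_1).\tag{1}$$

If everyone had surrogate level $s$, at least a fraction $a_s$ would have a good outcome. Replacing that level by $S_1$ loses at most $k_s$. To attain (1), we make the events $\{Y_1=1\}$ and $\{Y_0=1\}$ as small as the data allow and push them to opposite ends of the unit interval. The treatment then gives each end its unfavorable surrogate level.

### 5.2 The criterion and its optimality

Let

$$\tau=p_{11}+k_1=\min(2p_{11}+p_{00},\ r_0+p_{11}).$$

The criterion of [9] is $\gamma>\tau$.

**Theorem 2.** Under Assumptions 1 and 2, if $\gamma>\tau$, then every compatible model has $\mathrm{ACE}(T\to Y)>0$.

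Yin et al. call a sufficient criterion *optimal* if, whenever it fails, some compatible model has the paradox.

**Theorem 3.** Under Assumptions 1 and 2, suppose that $\mathrm{ACE}(T\to S)>0$ and $\gamma>0$.

(a) If $\gamma\le\tau$, some compatible model has $\mathrm{ACE}(T\to Y)\le0$.

(b) Some compatible model has $\mathrm{ACE}(T\to Y)<0$ if and only if $\gamma<\tau$ and $p_{10}+\min(p_{11},r_0)>0$.

Thus the criterion is optimal if a zero effect counts as paradoxical. With the strict inequality of Section 4, Theorem 3 of [9] needs the exceptions identified in (b). They are exactly the cases with $L=0$.

### 5.3 Some illustrative examples

Let every $p_{ys}$ equal $1/4$, and let $r_0=1/8$. Then $\mathrm{ACE}(T\to S)=\tau=3/8$. For $0<\gamma\le1/2$, the construction in Section S1 gives a compatible model, and $L=\gamma-3/8$.

**Example 1: (sufficiency)** For $\gamma=1/2$, every compatible model has an effect of at least $1/8$.

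**Example 2: (paradox)** For $\gamma=1/4$, the construction has $Y_1=1$ on $[0,1/2)$, $Y_0=1$ on $[3/4,1)$ and $S_1=1$ on $[1/8,1)$. The treated outcome equals 1 exactly on $[1/8,1/2)$, so the effect is $-1/8$.

**Example 3: (boundary)** For $\gamma=3/8$, the criterion fails, yet no compatible model has a negative effect.

## 6 Extensions

### 6.1 Non-strong surrogate case

Without Assumption 2, replace $\gamma$ in the data by $\gamma_t=P(Y_{t1}=1)-P(Y_{t0}=1)$ for $t=0,1$. The next result was obtained in [9] from a program with 64 unknowns.

**Theorem 4.** Under Assumption 1, the compatible values of $\mathrm{ACE}(T\to Y)$ form the interval with endpoints

$$L'=\max(0,\ -\gamma_1-r_1,\ \gamma_1-r_0)-p,\qquad H'=1-p+\min(0,\ r_1-\gamma_1,\ r_0+\gamma_1).$$

For $\gamma_1>0$, a positive effect is therefore guaranteed exactly when $\gamma_1>p+r_0$.

### 6.2 Causal relative risk

Now replace $\gamma$ by the causal relative risk $\rho=P(Y_1=1)/P(Y_0=1)$, with $0<\rho<\infty$. Assume $p>0$, so that $\mathrm{CRR}(T\to Y)=\theta/p$ is defined. The arXiv version of [9] treats this problem numerically. Our argument gives a closed form. Put

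$$
\tilde a_0=\max(p_{10},\,p_{11}/\rho),\quad \tilde a_1=\rho\tilde a_0,\qquad
b_0=\min\{1-p_{00},\,(1-p_{01})/\rho\},\quad b_1=\rho b_0 .
$$

**Theorem 5.** Under Assumptions 1 and 2, the compatible values of $\mathrm{CRR}(T\to Y)$ form the interval with endpoints

$$
\frac{\max(0,\ \tilde a_0-k_0,\ \tilde a_1-k_1)}{p},\qquad
\frac{\min\{1,\ b_0+\min(r_1,c),\ b_1+\min(r_0,1-c)\}}{p}.
$$

For $\rho>1$, the lower endpoint exceeds 1 exactly when $(\rho-1)p_{10}>\tau$.

## 7 Numerical Illustration

For the example of Section 2, the rounded figures in [9] give $p=0.835$, $p+r_0=0.927$ and $\tau=0.688$. Hence $r_0=0.092$, $p_{11}=0.596$ and $p_{10}=0.239$. With $\gamma=0.0135$, formula (1) gives $\ell=0.504$ and $L=-0.331$. With $\rho=1.135$, Theorem 5 gives the lower bound $0.604$. Both agree with the values reported in [9].

In the extremal population, the only patients who would survive with normal blood pressure are the 59.6% who are normotensive survivors under standard therapy. The 9.2% who are hypertensive under intensive therapy all come from this group, and they die. This leaves 50.4% surviving.

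## 8 Discussion

The proof shows that the fourteen terms of Theorem 1 come from one inclusion of events and the recodings of $S$ and $Y$. It also exhibits the extremal models. The continuous confounder is only a convenience, since the constructed potential outcomes are constant on each of at most six intervals. We have not treated non-binary surrogates or outcomes.

---

# Appendix

## S1 Proof of Theorem 1

Expanding the definitions gives

$$a_0-k_0-p=\max(L_3,L_4,L_5,L_2-p_{01}),\qquad a_1-k_1-p=\max(L_1,L_6,L_7,L_2-p_{00}).$$

Since $L_2=-p$, we have $L=\ell-p$. We first show that the least compatible value of $\theta$ is $\ell$.

**Step 1: the inequality.** In any compatible model,

$$p_{1s}\le a_s\le P(Y_s=1)\le 1-p_{0s}\qquad(s=0,1),\tag{S1.1}$$

because $P(Y_s=y)\ge p_{ys}$ and $P(Y_1=1)-P(Y_0=1)=\gamma$.

A subject with $Y_s=1$ and $Y_{S_1}=0$ must have $S_1=1-s$ and $Y_{1-s}=0$. For $s=1$, this subject has $(Y_0,Y_1)=(0,1)$, so $Y_{S_0}=S_0$, an event of probability $c$. For $s=0$, the subject has $Y_{S_0}\ne S_0$, an event of probability $1-c$. Hence $P(Y_s=1,Y_{S_1}=0)\le k_s$, and

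$$\theta\ \ge\ P(Y_s=1)-P(Y_s=1,\,Y_{S_1}=0)\ \ge\ a_s-k_s .$$

As $\theta\ge0$, this proves $\theta\ge\ell$.

**Step 2: attainment.** Recoding $S$ as $1-S$ exchanges $p_{y0}$ with $p_{y1}$ and $r_0$ with $r_1$, and negates $\gamma$. It therefore exchanges $(a_0,k_0)$ with $(a_1,k_1)$ and preserves $\theta$ and $\ell$. So we may assume $\gamma\ge p_{11}-p_{10}$, which means $a_0=p_{10}$ and $a_1=p_{10}+\gamma$.

Let $U$ be uniform on $[0,1)$ and independent of $T$. Cut $[0,1)$ into intervals $I_{ys}$ of length $p_{ys}$, in the left-to-right order

$$I_{11},\quad I_{00},\quad I_{01},\quad I_{10}.$$

Define four binary functions of $U$:

- $S_0=s$ on $I_{ys}$;
- $Y_0=1$ exactly on $I_{10}$;
- $Y_1=1$ exactly on the leftmost part of $[0,1)\setminus I_{01}$ of total length $a_1$;
- $S_1=1$ exactly on $[r_0,1)$.

By (S1.1), $p_{11}\le a_1\le1-p_{01}$, so the set defining $Y_1$ exists and contains $I_{11}$. Thus $Y_s=y$ on each $I_{ys}$. Also $P(S_1=s)=r_s$ and $P(Y_s=1)=a_s$, so the model is compatible.

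Let $w$ be the length of $[0,r_0)\setminus I_{01}$. Then

$$\theta=P(Y_0=1,\,U<r_0)+P(Y_1=1,\,U\ge r_0)=(p_{10}-r_1)^++(a_1-w)^+ .$$

If $r_1\ge p_{10}$, then $[0,r_0)$ misses $I_{10}$, so $w=\min(r_0,c)=k_1$ and $\theta=(a_1-k_1)^+$. Otherwise $[0,r_0)$ contains $I_{01}$, so $w=r_0-p_{01}=c+p_{10}-r_1$ and $\theta=\max(a_0-r_1,\ a_1-c)$. In both cases $\theta\le\ell$, and Step 1 gives equality.

**Step 3: the rest of the interval.** Recoding $Y$ as $1-Y$ exchanges $p_{0s}$ with $p_{1s}$, and negates $\gamma$ and $\mathrm{ACE}(T\to Y)$. It turns $-L_1,\dots,-L_7$ into $H_1,H_2,H_3,H_7,H_6,H_4,H_5$. Hence the largest compatible effect is $H$.

Finally, choose between the two extremal models by an independent biased coin, included in $U$. The data and $\theta$ are linear in the distribution of the potential outcomes, so these mixtures are compatible and give every value in $[L,H]$. ∎

## S2 Proof of Theorems 2 and 3

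We have

$$\max(L_6,L_7)=\gamma-\tau,\qquad \max(L_1,L_2)=-p_{10}-\min(p_{11},r_0)\le0 .$$

The first identity and Theorem 1 give Theorem 2. Under the hypotheses of Theorem 3, both $r_1$ and $\gamma$ are positive, so $L_3,L_4,L_5<0$. Thus $L\le0$ exactly when $\gamma\le\tau$, and $L<0$ exactly under the conditions in (b). By Theorem 1, $L$ is the least compatible effect and is attained. ∎

## S3 Proof of Theorem 4

Here $\theta=P(Y_{1S_1}=1)$. If $Y_{1s}=1$ and $Y_{1S_1}=0$, then $S_1=1-s$. Hence $\theta\ge P(Y_{1s}=1)-r_{1-s}$. Since $P(Y_{11}=1)\ge\gamma_1$ and $P(Y_{10}=1)\ge-\gamma_1$, we get $\theta\ge L'+p$.

For attainment, recode $S$ if necessary so that $\gamma_1\ge0$. Keep $(S_0,Y_{00},Y_{01})$ from any compatible model, which preserves $p_{ys}$ and $\gamma_0$. Adjoin to $U$ an independent variable $V$, uniform on $[0,1)$, and set

$$Y_{10}=0,\qquad Y_{11}=\mathbf 1\{V<\gamma_1\},\qquad S_1=\mathbf 1\{V\ge r_0\}.$$

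This model is compatible and has $\theta=(\gamma_1-r_0)^+=L'+p$. Recoding $Y$ and mixing, as in Step 3, give $H'$ and the intermediate values. ∎

## S4 Proof of Theorem 5

The inequalities $p_{1s}\le P(Y_s=1)\le1-p_{0s}$ and the known ratio $\rho$ give

$$p_{1s}\le\tilde a_s\le P(Y_s=1)\le b_s\le1-p_{0s}.$$

The first inequality is an equality for at least one $s$, and so is the last. Also $\tilde a_0>0$, because $p>0$.

Step 1 now applies with $\tilde a_s$ in place of $a_s$. After recoding $S$ if necessary, which inverts $\rho$, we have $\tilde a_0=p_{10}$. Step 2 then builds a model with $P(Y_s=1)=\tilde a_s$, hence with ratio $\rho$, that attains the lower endpoint.

Apply the same two steps to $1-Y$, with $1-b_s$ in place of $a_s$ and $1-c$ in place of $c$. They give the upper endpoint, attained by a model with $P(Y_s=1)=b_s$. Mixtures preserve the linear relation $P(Y_1=1)=\rho P(Y_0=1)$ and fill the interval.

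If $\rho>1$, then $\tilde a_0\le p$ and $\tilde a_1=\max(p_{11},\rho p_{10})$. So the lower endpoint exceeds 1 exactly when $\rho p_{10}-k_1>p$, that is, when $(\rho-1)p_{10}>\tau$. ∎
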